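# How many convex polynomial underestimators does a convex envelope need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex envelope can be approximated from below by the maximum of finitely many convex polynomials of fixed degree. We ask how their number grows as the error $\varepsilon$ tends to zero. For semialgebraic data, and polynomials that are convex over a given compact convex region, we determine the growth exponent near almost every point, in the limit of large degree. It equals $m/2$, where the integer $m$ depends only on the region and on the second and third derivatives of the envelope at the point. Where the Hessian has corank one, $m$ is a count of focal points. For sos-convex polynomials the analogous formula is a lower bound. It is exact almost everywhere in dimension at most three, but not always in dimension four. For an explicit cubic over a polytope in $\mathbb R^n$, globally convex polynomials of any fixed degree need $\Theta(\varepsilon^{-(n-1)/2})$ pieces, as affine functions do. Polynomials convex only over the polytope need $\Theta(\varepsilon^{-1/2})$ pieces, once the degree exceeds a threshold depending on $n$.

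**Keywords** Convex envelopes · Convex underestimators · Sos-convexity · Piecewise polynomial approximation · Focal points

## 1 Introduction

Branch-and-bound methods for nonconvex problems obtain their bounds from convex underestimators. The tightest underestimator of $f$ over $X$ is the convex envelope

$$F(x)=Conv_{f,X}(x)=\sup\{a(x):\ a\text{ affine},\ a\le f\text{ over }X\}.$$

It is rarely available in closed form, and a common substitute is the maximum of finitely many simpler underestimators, which we call *pieces*.

Laraki and Lasserre [1] compute affine pieces by semidefinite programming. Lasserre and Thanh [2] compute a polynomial underestimator that is convex over $X$. Locatelli [3] works with sos-convex polynomials, i.e., those whose Hessian is $S^\top S$ for a polynomial matrix $S$ (see [4]). This condition is easier to handle, but it forces convexity over all of $\mathbb R^n$. He proves that sos-convex pieces do not improve the pointwise bound of [1]. On the other hand, his examples show that a few of them can give a tight underestimator over a whole box. This raises two questions. How many pieces does the enlargement of the class save? And what is lost by replacing convexity over $X$ with sos-convexity?

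For affine pieces the count is classical. Error $\varepsilon$ requires $\Theta(\varepsilon^{-n/2})$ pieces for a smooth strongly convex function (see, e.g., [5, 6]). For a degenerate convex quadratic the rank replaces $n$ (see, e.g., [7]). The exponent $n/2$ persists for quadratic pieces with a common Hessian [8]. Convex quadratic pieces with variable Hessians are constructed and tested in [9]. At the other extreme, approximation by a single convex polynomial of growing degree is studied in [10, 11]. In particular, [11] obtains a Jackson estimate on the ball with globally convex polynomials. We are not aware of earlier counts for convex pieces of arbitrary fixed degree.

We work under the following assumption, which covers polynomials and continuous ratios of polynomials over polytopes.

**Assumption 1.1** The set $X\subset\mathbb R^n$ is compact, convex and semialgebraic, with nonempty interior, and $f$ is continuous and semialgebraic over $X$. The *convexity region* $\Omega\supseteq X$ is either $\mathbb R^n$ or a compact convex semialgebraic set.

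For $d\ge1$, let $\mathcal P_d^\Omega$ be the set of polynomials of degree at most $d$ that are convex over $\Omega$ and underestimate $f$ (equivalently, $F$) over $X$. Let $\mathcal P_d^{sos}\subseteq\mathcal P_d^{\mathbb R^n}$ consist of the sos-convex ones. For $*\in\{\Omega,sos\}$ and $D\subseteq X$, let $N_d^*(\varepsilon,D)$ be the least number of members of $\mathcal P_d^*$ whose maximum is at least $F-\varepsilon$ over $D$. The *local exponents* at $x\in int(X)$ are

$$e_d^*(x)=\lim_{r\downarrow0}\ \limsup_{\varepsilon\downarrow0}\frac{\log N_d^*(\varepsilon,B(x,r))}{\log(1/\varepsilon)},\qquad e_\infty^*(x)=\inf_d e_d^*(x).$$

Accuracy is measured locally, but every piece must be valid over all of $X$. We define an integer $m_\Omega(x)$ by linear algebra and prove the following.

- If $\Omega$ is compact, then $e_\infty^\Omega=m_\Omega/2$ almost everywhere (Theorem 4.1).
- Almost everywhere, $e_\infty^{sos}\ge m_{\mathbb R^n}/2$. Equality holds at almost every point where $\nabla^2F$ has corank at most one, and almost everywhere if $n\le3$ (Theorem 5.1). It can fail for $n=4$ (Proposition 5.2).
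- For a cubic over a polytope, the two notions of convexity lead to $\Theta(\varepsilon^{-1/2})$ and $\Theta(\varepsilon^{-(n-1)/2})$ pieces over the whole of $X$, for every large fixed degree (Theorem 6.1).

The upper bounds are existence results. We do not estimate the degrees they require, and we do not ask for sums of squares certificates of underestimation.

Section 2 introduces $m_\Omega$, and Sect. 3 proves the lower bounds. Sections 4 and 5 treat compact convexity regions and sos-convexity, respectively. Section 6 discusses the cubic. Throughout, $K$ and $\kappa$ are positive constants that may change from line to line, and smooth means $C^\infty$.

## 2 Rulings and focal points

We use three standard facts about semialgebraic sets (see [12]). They are closed under first order definitions. Semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function is smooth on an open subset of $\mathbb R^n$ that has full measure in its domain. In particular, integer valued semialgebraic functions are locally constant almost everywhere.

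The envelope $F$ is bounded, lower semicontinuous and semialgebraic. We call $x\in int(X)$ *regular* if $F$ is smooth near $x$ and $\nabla^2F$ has constant rank $k=k(x)$ there. Almost every point is regular.

### 2.1 A local form of the envelope

Let $x$ be regular, $L=\ker\nabla^2F(x)$ and $\ell=n-k$. If $k=0$, then $F$ is affine near $x$ and all our local statements are trivial, so we assume $k\ge1$. We use orthonormal coordinates $(y,z)\in L^\perp\times L=\mathbb R^k\times\mathbb R^\ell$ centered at $x$, and we subtract from $f$ the affine function tangent to $F$ at $x$. The next lemma is a form of the classical description of functions with degenerate Hessian (see [13, 14]).

**Lemma 2.1** *There are $r>0$ and smooth functions $\phi_0,\dots,\phi_\ell$ near $0\in\mathbb R^k$, vanishing at $0$ together with their gradients, with the following properties. Set*

$$\phi(p,z)=\phi_0(p)+\sum_{j=1}^\ell z_j\phi_j(p),\qquad a_p(y,z)=p^\top y-\phi(p,z),\qquad \Gamma(p,z)=(\nabla_p\phi(p,z),z).$$

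*Then, for $|p|,|q|,|z|\le r$:*

1. *$\Gamma$ is a diffeomorphism onto a neighborhood of $x$, with inverse $(\nabla_yF,z)$, and $\nabla^2_p\phi=(\nabla^2_yF\circ\Gamma)^{-1}\succ0$;*
2. *$a_p$ is tangent to $F$ at $\Gamma(p,z)$, so that $a_p\le F$ over $X$, and $(F-a_q)(\Gamma(p,z))\le K|p-q|^2$;*
3. *the kernel of $\nabla^2F(\Gamma(p,z))$ is $L_p=\{(\sum_j\zeta_j\nabla\phi_j(p),\zeta):\zeta\in\mathbb R^\ell\}$.*

*Proof* Since $F_{yy}\succ0$ near $x$, we can use $(p,z)=(F_y,z)$ as coordinates. Let $\phi=p^\top y-F$. Then

$$\phi_p=y,\quad\phi_z=-F_z,\quad\phi_{pp}=F_{yy}^{-1},\quad\phi_{pz}=-F_{yy}^{-1}F_{yz},\quad\phi_{zz}=F_{zy}F_{yy}^{-1}F_{yz}-F_{zz}.$$

The last matrix is null because $\nabla^2F$ has rank $k$, so $\phi$ is affine in $z$. The conditions at $0$ follow from the vanishing of $F$, $\nabla F$ and $F_{yz}$ at $x$. The displayed identities give 1 and the tangency in 2. The difference in 2 equals $\phi(q,z)-\phi(p,z)-\phi_p(p,z)^\top(q-p)$. Finally, $\nabla F$ is constant along $\Gamma(p,\cdot)$ and $\dim L_p=\ell$, which gives 3. □

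We call $R_p=\{\Gamma(p,z):|z|\le r/2\}$ a *ruling*. By the lemma, the matrix

$$A(z)=\big[\nabla^2F(x+z)|_{L^\perp}\big]^{-1}=\nabla_p^2\phi(0,z)\tag{1}$$

is an affine function of small $z\in L$. It is therefore determined by the second and third derivatives of $F$ at $x$. We extend it affinely to all complex $z$ and call it the *pencil* at $x$. By 1 and 3, the pencil at a nearby point $\Gamma(p,z^0)$ is $\nabla_p^2\phi(p,z^0+z)$, up to a congruence and a linear change of $z$. Following [14], the points $x+z$ with $\det A(z)=0$ are called *focal points*. They are the points where the extended ruling meets neighboring rulings to first order.

### 2.2 The index of a regular point

**Definition 2.1** A subspace $W\subseteq L^\perp$, with basis matrix $E$, is *$\Omega$-admissible* if

- (a) $E^\top A(z)E\succ0$ for every $z\in L$ with $x+z\in\Omega$;
- (b) $A(z)E$ has full column rank for every $z\in\mathbb C^\ell$.

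The zero subspace is admissible. The *index* $m_\Omega(x)$ is the least codimension in $L^\perp$ of an $\Omega$-admissible subspace. We write $\sigma=m_{\mathbb R^n}$.

The index is a semialgebraic function of $x$, and $m_X\le m_\Omega\le\sigma\le k$. For $\Omega=\mathbb R^n$, condition (a) says that $E^\top A(z)E$ does not depend on $z$, and it implies (b). When the rulings are segments, the index has a closed form.

**Proposition 2.1** *Let $\ell=1$. Let $n_+$ and $n_-$ be the numbers of focal points in $\Omega$ on the two sides of $x$, counted with their multiplicities as roots of $\det A$. Let $\mu$ be the largest multiplicity of a focal point, in $\Omega$ or not, with $\mu=0$ if there is none. Then*

$$m_\Omega(x)=\max\{n_+,n_-,\mu\}.$$

*Proof* After a congruence, $A(z)=I+zA_1$ with $A_1$ symmetric. The focal points correspond to $z=-1/\lambda$, where $\lambda\neq0$ is an eigenvalue of $A_1$. If $\Omega$ is compact and meets $x+L$ in the interval $[-\alpha,\beta]$, let $\Theta=(-1/\beta,1/\alpha)$. Otherwise let $\Theta=\{0\}$. There are $n_+$ eigenvalues to the left of $\Theta$ and $n_-$ to its right.

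Condition (a) says that all Rayleigh quotients of $A_1$ on $W$ lie in $\Theta$. Condition (b) says that $W$ contains no eigenvector with nonzero eigenvalue. Counting dimensions gives $m_\Omega\ge m:=\max\{n_+,n_-,\mu\}$.

Conversely, take an orthonormal eigenbasis. Form $\min\{n_+,n_-\}$ disjoint pairs of eigenvectors whose eigenvalues lie on opposite sides of $\Theta$, and choose in the span of each pair a vector with null Rayleigh quotient. Together with the eigenvectors whose eigenvalues lie in $\Theta$, these vectors span a subspace of codimension $\max\{n_+,n_-\}$ satisfying (a). If $\Omega=\mathbb R^n$, we are done. Otherwise, take a subspace of codimension $m$ inside it. Since (a) is now an open condition, a small generic perturbation preserves (a) and meets every eigenspace of dimension at most $m$ only at $0$. □

## 3 Lower bounds

We say that a piece $c$ *touches* $F$ at a point if $c=F$ there. For $c\in\mathcal P_d^\Omega$, let $g=(F-c)\circ\Gamma$. Since $F$ is affine along $\Gamma(p,\cdot)$, the function $g(p,\cdot)$ is concave and nonnegative. Hence

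$$\tfrac12\,g(p,0)\le g(p,z)\le2\,g(p,0)\qquad(|z|\le r/2).\tag{2}$$

In particular, a piece that touches $F$ at one point of a ruling touches it along the whole ruling.

**Lemma 3.1** *If $c\in\mathcal P_d^\Omega$ touches $F$ at a regular point $x$, then $\operatorname{rank}\nabla^2(F-c)(x)\ge m_\Omega(x)$.*

*Proof* Let $C(z)=\nabla_y^2c(0,z)$, which is a polynomial matrix. The function $F-c$ and its gradient vanish on $R_0$, so

$$\nabla_p^2g(0,z)=A(z)-A(z)C(z)A(z)\succeq0 .$$

By (2), these matrices have the same kernel $W$ for all small $z$. Thus

$$C(z)A(z)v=v\qquad(v\in W)$$

for small real $z$. Both sides are polynomials, so the identity holds for all complex $z$. This proves (b).

If $x+z\in\Omega$, then $C(z)\succeq0$. For $0\ne v\in W$ we get $v^\top Av=(Av)^\top C(Av)>0$, because $CAv=v\neq0$. This proves (a). Hence the $yy$ block of $\nabla^2(F-c)(x)$ has rank $k-\dim W\ge m_\Omega(x)$. □

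We will also use an elementary observation. If a nonnegative function has Hessian at least $\lambda I$ on a convex set, evaluation at midpoints shows that

$$\text{its $\varepsilon$-sublevel set has diameter at most }\sqrt{8\varepsilon/\lambda}.\tag{3}$$

**Lemma 3.2** *Let $F$ be smooth near a closed ball $D\subset int(X)$. Suppose that $\nabla^2(F-c)$ has rank at least $m$ at every point of $D$ where a piece $c\in\mathcal P_d^\Omega$ touches $F$. Then $N_d^\Omega(\varepsilon,D)\ge\kappa\varepsilon^{-m/2}$ for small $\varepsilon$.*

*Proof* Only pieces with $\min_D(F-c)\le1$ matter. They are uniformly bounded above over $X$, and uniformly bounded below at some point of $D$. By convexity they are uniformly bounded over $X$, so they form a compact set $\mathcal K$ of polynomials.

It suffices to show that $\{x'\in D:F(x')-c(x')\le\varepsilon\}$ has volume $O(\varepsilon^{m/2})$, uniformly in $c\in\mathcal K$. By compactness we may work near a pair $(c^0,x^0)\in\mathcal K\times D$. If $c^0(x^0)<F(x^0)$, the set is locally empty for small $\varepsilon$. Otherwise $\nabla^2(F-c^0)(x^0)$ is positive definite on an $m$-dimensional subspace. The same holds uniformly for nearby pairs. We apply (3) on the translates of this subspace and use Fubini's theorem. □

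**Theorem 3.1** *Under Assumption 1.1, the following holds for almost every $x\in X$. For every $d$ and every small ball $D$ centered at $x$, there is $\kappa>0$ such that*

$$N_d^\Omega(\varepsilon,D)\ge\kappa\,\varepsilon^{-m_\Omega(x)/2}$$

*for small $\varepsilon$. Moreover, $N_1^\Omega(\varepsilon,D)=\Theta(\varepsilon^{-k(x)/2})$.*

*Proof* Apply Lemmas 3.1 and 3.2 at a regular point near which $m_\Omega$ is constant. For affine pieces, Lemma 3.2 applies with $m=k$. The matching upper bound is given by the functions $a_p$, with $p$ in a grid of step proportional to $\sqrt\varepsilon$. □

Globally convex pieces are more rigid. If $c\in\mathcal P_d^{\mathbb R^n}$ touches $F$ on $R_p$, then the polynomial $c-a_p$ vanishes on the affine hull of $R_p$. A convex function on $\mathbb R^n$ that is constant on a line is constant on every parallel line (see [15, Sect. 8]). Therefore

$$c-a_p\ \text{ is invariant under translations by }L_p.\tag{4}$$

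When $\sigma=k$, this shows that raising the degree asymptotically saves at most a fixed factor.

**Proposition 3.1** *Let $x$ be regular with $\sigma(x)=k$, and let $D\subseteq X$ be a ball centered at $x$. There is $\kappa>0$, independent of $d$, such that*

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{k/2}N_d^{\mathbb R^n}(\varepsilon,D)\ge\kappa\qquad\text{for all }d.$$

*Proof* The forms $\nabla^2\phi_j(0)$, $j\ge1$, have no common nonzero null vector. Hence there is a small closed ball $B$ around $0$, with $\Gamma(B,0)\subset int(D)$, such that for $p,q\in B$

$$\max_{j\ge1}|v^\top\nabla^2\phi_j(p)v|\ge\kappa|v|^2,\qquad\max_{j\ge1}|\phi_j(q)-\phi_j(p)-\nabla\phi_j(p)^\top(q-p)|\ge\kappa|q-p|^2 .$$

Let $c\in\mathcal P_d^{\mathbb R^n}$ touch $F$ on $R_p$. If it also touches on $R_q$, then $a_q-a_p$ is constant along $L_p$ by (4), and the second inequality gives $q=p$.

Again by (4), $C=\nabla_y^2c$ is constant on $R_p$, and $C\preceq[\nabla_p^2\phi(p,z)]^{-1}$ for $|z|\le r/2$. With $A=\nabla_p^2\phi(p,0)$, this gives

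$$v^\top(A-ACA)v\ge\sum_jz_j\,v^\top\nabla^2\phi_j(p)v-K|z|^2|v|^2 .$$

Choosing $z$ suitably, the first inequality yields $\nabla_p^2g(p,0)\succeq\lambda I$, with $\lambda>0$ independent of $c$ and $d$.

Now fix $d$. For small $\varepsilon$, every set $\{p\in B:g(p,0)\le\varepsilon\}$ has diameter at most $\sqrt{16\varepsilon/\lambda}$. Otherwise, take a sequence of counterexamples with $\varepsilon\to0$, and pass to a subsequence along which the pieces and the two offending points converge. The two limit points are zeros of the limit of $g(\cdot,0)$, so they coincide. Near that point the Hessians are eventually at least $\lambda I/2$, contradicting (3). Since these sets must cover $B$, the result follows. □

## 4 Polynomials convex over a compact region

### 4.1 From one underestimator to many

Let $s\ge2$ be an integer. We say that $x\in int(X)$ has an *$(m,s)$-contact* in the class $*$ if there are a degree $d$, a piece $c\in\mathcal P_d^*$, and a smooth map $h$ into $\mathbb R^m$ with $h(x)=0$ and $Dh(x)$ surjective, such that near $x$

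$$F(x')-c(x')\le K\big(|h(x')|^2+|x'-x|^{2s}\big).\tag{5}$$

**Lemma 4.1** *At almost every point with an $(m,s)$-contact in the class $*$,*

$$e_\infty^*(x)\le\frac m2+\frac{n-m}{2s}.$$

*Proof* We may replace $h$ by its Taylor polynomial of degree $s$, and enlarge $K$ so that (5) holds over all of $X$. Let $V_j$ be the set of points where this is possible with $d,K\le j$. It is semialgebraic. Choose a semialgebraic selection $\theta\mapsto h_\theta$ on $V_j$. Almost every $x\in V_j$ has a neighborhood inside $V_j$ on which the selection is smooth. Since there are countably many $j$, it suffices to treat such a point $x$.

The function $H(\theta,x')=h_\theta(x')$ vanishes on the diagonal, so $D_\theta H=-D_{x'}H$ is surjective at $(x,x)$. Split the coordinates as $\theta=(\theta_1,\theta_2)\in\mathbb R^{n-m}\times\mathbb R^m$, with $D_{\theta_2}H$ invertible. The equation $H=0$ locally defines a smooth function $\theta_2=\vartheta(\theta_1,x')$, and $\vartheta(x_1',x')=x_2'$.

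Let $\delta=\varepsilon^{1/(2s)}$. Given $x'$ near $x$, round $x_1'$ to $\theta_1\in\delta\mathbb Z^{n-m}$, and then round $\vartheta(\theta_1,x')$ to $\theta_2\in\sqrt\varepsilon\,\mathbb Z^m$. We get $|x'-\theta|\le K\delta$ and $|h_\theta(x')|\le K\sqrt\varepsilon$. By (5), the piece attached to $\theta$ has error $O(\varepsilon)$ at $x'$. Only $O(\delta^{-(n-m)}\varepsilon^{-m/2})$ grid points occur. □

### 4.2 Construction of the underestimator

**Proposition 4.1** *Let $\Omega$ be compact and $x$ regular. Then $x$ has an $(m_\Omega(x),s)$-contact in the class $\Omega$ for every $s\ge2$.*

*Proof* Let $W$ be admissible of codimension $m=m_\Omega(x)$. If $W=\{0\}$, take $c=0$ and $h=\nabla_yF$. Otherwise write $p=(u,w)\in\mathbb R^{k-m}\times\mathbb R^m$, with $W=\{w=0\}$ and $Eu=(u,0)$. We use (a) to build a convex underestimator with the required contact, and (b) to make it a polynomial.

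*Step 1: a convex model.* Let

$$\rho(p)=|w|^2+|u|^{2s},\qquad\psi(p,z)=\phi(p,z)+(M-|z|^2)\rho(p).$$

Choose a compact neighborhood $Z$ of $\{z:(0,z)\in\Omega\}$ on which $E^\top A(z)E\succ0$. By the Schur complement, $\psi_{pp}(0,z)\succ0$ on $Z$ for large $M$. We also require $M-|z|^2\ge1$ over $\Omega$. Decrease $r$ so that $\psi_{pp}\succ0$ for $|p|\le r$ and $z\in Z$, and set

$$G(y,z)=\max_{|p|\le r}\{p^\top y-\psi(p,z)\}=\max_{|p|\le r}\{a_p(y,z)-(M-|z|^2)\rho(p)\}.$$

As a maximum of convex functions, $G$ is convex over $\mathbb R^n$. If $p$ is a maximizer, then

$$G\le F-\rho(p)\quad\text{over }X.\tag{6}$$

Since $p=0$ can be a maximizer only for $y=0$, we have $G<F$ at the points of $X$ with $y\ne0$.

For small $\beta>0$, the tube $T=\{|y|<2\beta\}\times int(Z)$ contains $\Omega\cap\{|y|\le\beta\}$. On $T$ the maximizer is a smooth function $p(y,z)$, characterized by $y=\psi_p(p,z)$. In Steps 2 and 3, $p,u,w,\rho$ denote the resulting functions on $T$.

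*Step 2: perturbations that preserve convexity.* Dots denote derivatives along a line with direction $\xi=(\dot y,\dot z)$, and estimates are uniform on compact subsets of $T$. Let $\Delta=|\dot p|+\sqrt\rho\,|\xi|$. From $\nabla G=(p,-\psi_z)$ and $\dot y=\psi_{pp}\dot p+\psi_{pz}\dot z$ we obtain

$$\ddot G=\dot p^\top\psi_{pp}\dot p+2\rho|\dot z|^2\ge\kappa\Delta^2.\tag{7}$$

In particular, $\nabla^2G\succ0$ at the points of $T$ with $y\neq0$. A second differentiation of $y=\psi_p$ gives

$$0=\psi_{pp}\ddot p+\psi_{ppp}[\dot p,\dot p]+2\psi_{ppz}[\dot p,\dot z]-2|\dot z|^2\nabla_p\rho .$$

Since $|\nabla_p\rho|\le K\sqrt\rho$ and $|\dot p|\le K|\xi|$, we get $|\ddot p|\le K\Delta|\xi|$.

Let $J$ be the ideal of $C^\infty(T)$ generated by the components of $w$ and by the monomials of degree $s$ in $u$. The generators, and hence all $P\in J$, satisfy

$$|P|\le K\sqrt\rho,\qquad|\dot P|\le K\Delta,\qquad|\ddot P|\le K\Delta|\xi|.$$

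By the product rule, for fixed $P,P'\in J$ and every smooth $b$,

$$|bPP'|\le K\|b\|_{C^2}\,\rho,\qquad|\xi^\top\nabla^2(bPP')\xi|\le K\|b\|_{C^2}\,\Delta^2.\tag{8}$$

*Step 3: $J$ has polynomial generators, and $G$ is a polynomial modulo $J^2$.* By (b), the maximal minors of $A(z)E$ have no common complex zero. By the Nullstellensatz they generate the unit ideal of $\mathbb R[z]$. Cramer's rule then gives a polynomial matrix $\Lambda$ with $\Lambda(z)A(z)E=I$.

Let $\gamma(u,z)=\psi_p((u,0),z)$, and let $\bar\gamma$ be its Taylor polynomial of degree $s-1$ in $u$. It is a polynomial in $(u,z)$, and

$$\Lambda(z)\bar\gamma(u,z)=u+\text{terms of higher degree in }u .$$

The formal inverse of this map has coefficients in $\mathbb R[z]$. Truncating it and composing with $\Lambda(z)y$, we obtain a polynomial map $U(y,z)$ such that $U(0,z)=0$ and all terms of $U(\bar\gamma(u,z),z)-u$ have degree at least $s$ in $u$.

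Let $P_1,P_2,\dots$ be the components of $y-\bar\gamma(U,z)$ together with the monomials of degree $s$ in $y$. Let $J'$ be the ideal they generate in $C^\infty(T)$. We claim that $J'=J$. By Hadamard's lemma, congruences modulo an ideal are preserved under composition with smooth maps. We decrease $\beta$ so that the compositions below are defined. The components of $y$ and those of $p$ generate the same ideal $\mathcal I$, which contains the components of $U$, and $\mathcal I^s\subseteq J\cap J'$.

- Modulo $J$, we have $y=\psi_p(p,z)\equiv\bar\gamma(u,z)$. Hence $U\equiv u$ and $y\equiv\bar\gamma(U,z)$. Thus $J'\subseteq J$.
- Modulo $J'$, we have $y\equiv\gamma(U,z)$. Hence $p(y,z)\equiv p(\gamma(U,z),z)=(U,0)$. Thus $w\equiv0$ and $J\subseteq J'$.

We have also shown that $q=(U,0)$ is congruent to $p$ modulo $J$. Since $p$ is a stationary point in the definition of $G$, Taylor's formula gives $G\equiv q^\top y-\psi(q,z)$ modulo $J^2$. Replacing $\psi((\cdot,0),z)$ by its Taylor polynomial of degree $2s-1$ changes the right-hand side by an element of $\mathcal I^{2s}\subseteq J^2$. We obtain a polynomial $c_0$ with $G-c_0\in J^2$.

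*Step 4: approximation over $\Omega$.* We glue $G$ to a mollification, as in [16]. Let $\chi(y)$ be a smooth cutoff, equal to $1$ for $|y|\le\beta/2$ and to $0$ for $|y|\ge\beta$. Let $G_\eta$ be the mollification of $G$ at scale $\eta$, and set

$$\hat G=\chi G+(1-\chi)\big(G_\eta+\eta|y|^2+\eta|z|^2\big).$$

This function is smooth near $\Omega$. Let $\Omega_1=\Omega\cap\{|y|\ge\beta/2\}$. For small $\eta$, $\nabla^2\hat G\succ0$ on $\Omega_1$. Indeed, this is clear for $|y|\ge\beta$, and on the remaining part $\hat G\to G$ in $C^2$. Moreover, $F-\hat G\ge\kappa$ on $X\cap\Omega_1$ for small $\eta$, because $F-G$ is positive and lower semicontinuous there.

The $P_i$ have no common zero with $y\neq0$. By Step 3 and a partition of unity,

$$\hat G=c_0+\sum_{i,j}b_{ij}P_iP_j$$

with functions $b_{ij}$ that are smooth near $\Omega$. Define $c$ by replacing each $b_{ij}$ with a polynomial close to it in $C^2(\Omega)$. The strict inequalities on $\Omega_1$ persist. On $\Omega\cap\{|y|\le\beta/2\}$, where $\hat G=G$, (7) and (8) give $\nabla^2c\succeq0$ and $|c-G|\le\rho(p)$. In view of (6), $c$ is convex over $\Omega$ and $c\le F$ over $X$.

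Finally, let $\pi=\nabla_yF$ near $x$. Then $G\ge a_\pi-M\rho(\pi)=F-M\rho(\pi)$, and (6) gives

$$F-c\le2(F-G)\le2M\rho(\pi).$$

This implies (5), with $h$ given by the last $m$ components of $\pi$. □

We can now prove the main result.

**Theorem 4.1** *Under Assumption 1.1, if $\Omega$ is compact, then for almost every $x\in X$*

$$e_1^\Omega(x)=\frac{k(x)}2,\qquad e_\infty^\Omega(x)=\frac{m_\Omega(x)}2 .$$

*Proof* Theorem 3.1 gives the first equality and the lower bound in the second. The upper bound follows from Proposition 4.1 and Lemma 4.1, by letting $s\to\infty$. □

### 4.3 Some special cases

**Example 4.1** Suppose that near a regular point $x$ the envelope is affine along all lines through a point $v\ne x$, as happens when it is generated by segments issuing from a vertex of $X$. Then $\nabla^2F$ is homogeneous of degree $-1$ about $v$, so $A(v-x)=0$. Condition (b) forces $W=\{0\}$, and $m_\Omega=k$. In such a region no degree improves on the exponent of affine pieces.

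**Example 4.2** The opposite case occurs for the function of [3, Example 3.1], namely $f=x_1x_2/(1+x_1^2+x_2^2)$ over $[-1,1]^2$. With $\tau=x_1+x_2$,

$$f=-\frac12+\frac{1+\tau^2}{2(1+|x|^2)}.$$

On each chord where $\tau$ is constant, $f$ is minimized at both endpoints, with value $\varphi(\tau)=(|\tau|-1)/(2+(|\tau|-1)^2)$. The convex envelope $\hat\varphi$ of $\varphi$ over $[-2,2]$ equals $\varphi$ for $|\tau|\le3-\sqrt6$ and is affine on the two remaining intervals. These intervals correspond to corner triangles, each the convex hull of a chord and a vertex. Hence $F=\hat\varphi(x_1+x_2)$. The rulings are parallel, the pencils are constant, and $m_\Omega=\sigma=0$ at every regular point.

**Remark 4.1** The exceptional null set in Theorem 4.1 cannot be removed. For $f=(x^2-1)^2$ over $[-2,2]$, the index is null at every regular point. A piece touching $F$ at $1$ vanishes on $[-1,1]$, and hence identically. For fixed $d$, compactness shows that pieces touching $F$ slightly to the right of $1$ satisfy $c''<8\le F''$ there. Lemma 3.2 then gives $e_d^\Omega(1)\ge1/2$ for every $d$.

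What does follow globally is this. Let $m^*$ be the essential supremum of $m_\Omega$, with $\Omega$ compact. Every degree needs at least $\kappa\varepsilon^{-m^*/2}$ pieces over $X$. Conversely, for every $\eta>0$, a finite covering shows that some degree achieves $O(\varepsilon^{-m^*/2-\eta})$ pieces outside a fixed set of volume less than $\eta$.

## 5 Sos-convex polynomials

### 5.1 Cases where the lower bound is exact

We first show that sos-convex polynomials can reproduce a convex function to high order at a point, even where its Hessian is singular. We use Putinar's theorem [17] in the following form: a polynomial that is positive on the closed unit ball equals $s_0+(1-|y|^2)s_1$, with $s_0,s_1$ sums of squares. The last step of the proof follows the high-degree perturbation idea of [10, 18].

**Lemma 5.1** *Let $G:\mathbb R^k\to\mathbb R$ be convex. Suppose that near $0$ it is smooth and $\nabla^2G=S^\top S$ for a smooth matrix $S$. Then for all $R,\eta>0$ and every integer $s\ge1$ there is an sos-convex polynomial $c$ with $|c(y)-G(y)|\le\eta|y|^{2s}$ for $|y|\le R$.*

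*Proof* By scaling we may take $R=1/2$, and it is enough to obtain the bound with $4\eta$. Let $B$ be the closed unit ball and $t=|y|^2$. Let $\Sigma$ be the cone of sums of squares of polynomials in $(y,\xi)$ that are linear forms in $\xi$. A direct computation shows that

$$\xi^\top\nabla^2(t^{j+1})\xi-2t^j|\xi|^2\in\Sigma\qquad(j\ge0).\tag{9}$$

Gluing $G$ to a fine mollification gives a smooth function $G_1$, equal to $G$ near $0$, with $|G_1-G|\le\eta t^s$ on $B$ and $\nabla^2G_1+\eta t^sI\succ0$ away from $0$. This matrix can be written as $S_1^\top S_1$ with $S_1$ smooth and rectangular. To see this, use $S$ near $0$, the positive square root elsewhere, and a partition of unity made of squares.

Choose polynomials $c_1$ and $S_2$ that are close to $G_1$ and $S_1$ in $C^{2s+2}(B)$ and have the same Taylor polynomials of degree $2s+2$ at $0$. We may assume $|c_1-G_1|\le\eta t^s$ on $B$. The polynomial matrix

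$$\mathcal E=\nabla^2c_1+\eta t^sI-S_2^\top S_2$$

is as small as we wish in $C^{2s}(B)$, and its derivatives of order less than $2s$ vanish at $0$. By Taylor's formula with integral remainder, $\xi^\top\mathcal E\xi$ is a sum of $N_0=N_0(k,s)$ terms $b\,\nu\nu'$. Here $\nu,\nu'$ are monomials $y^\alpha\xi_i$ with $|\alpha|=s$, and $b(y)$ is a polynomial with $|b|<\lambda:=\eta/N_0$ on $B$. We have

$$b\,\nu\nu'+\frac\lambda2(\nu^2+\nu'^2)=\frac{\lambda+b}4(\nu+\nu')^2+\frac{\lambda-b}4(\nu-\nu')^2,$$

and $t^s|\xi|^2-\nu^2\in\Sigma$. Applying Putinar's theorem to $\lambda\pm b$, we get $\xi^\top\mathcal E\xi+\eta t^s|\xi|^2\in\Sigma+(1-t)\Sigma$. By (9), the polynomial $c_2=c_1+\eta t^{s+1}$ satisfies

$$\xi^\top\nabla^2c_2\,\xi=Q_0+(1-t)Q_1,\qquad Q_0,Q_1\in\Sigma.$$

Comparing Gram matrices, we find $K_1$ and $j$ with $K_1(1+t)^j|\xi|^2-Q_1\in\Sigma$. For even $N$, let $c=c_2+K_1t^{N+1}(1+t)^j$. By (9),

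$$\xi^\top\nabla^2c\,\xi\in(1-t+t^N)Q_1+\Sigma .$$

The univariate polynomial $1-t+t^N$ is nonnegative on $\mathbb R$, so it is a sum of squares. Thus $c$ is sos-convex. For large $N$, the term added to $c_2$ is at most $\eta t^s$ when $t\le1/4$. □

**Proposition 5.1** *Let $x$ be regular. Suppose that $\phi_1,\dots,\phi_\ell$ vanish on a smooth submanifold through $0$ of codimension $m$ in $\mathbb R^k$. Then $x$ has an $(m,s)$-contact in the class $sos$ for every $s\ge2$.*

*Proof* If $m=k$, take $c=0$. Otherwise, after a rotation, parametrize the submanifold as $\pi(u)=(u,\omega(u))$, with $\omega(u)=O(|u|^2)$. The functions $a_{\pi(u)}$ do not depend on $z$. For small $r'>0$, define the convex function

$$G(y)=\max_{|u|\le r'}\{\pi(u)^\top y-\phi_0(\pi(u))-|u|^{2s}\}.$$

For small $y$ the objective is strongly concave in $u$, with Hessian $-\Psi$, and the maximizer $u(y)$ is smooth. Differentiating the stationarity condition and the identity $\nabla G=\pi(u)$ gives $\nabla^2G=Du^\top\Psi\,Du$. Thus Lemma 5.1 applies to $G$.

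We claim that $F-G\ge\kappa|y|^{2s}$ over $X$. Using $a_p$ with $p$ a small fixed multiple of $y$, we get $F\ge\kappa_1|y|^2$ over $X$ for some $\kappa_1>0$. If $u$ is a maximizer at $y$, then $F-G\ge|u|^{2s}$. Since $\phi_0\ge0$, we also have $G\le K_1|u||y|$ for a constant $K_1$. If $|u|\ge\kappa_1|y|/(2K_1)$, the claim follows from the first bound. Otherwise the second bound gives $F-G\ge\kappa_1|y|^2/2$.

Take $c$ from Lemma 5.1, with $\eta=\kappa$ and $R$ large. Then $c\le F$ over $X$. Near $x$, write $\nabla_yF=(p',p'')$. Choosing $u=p'$ in the definition of $G$ and using Lemma 2.1, we get

$$F-c\le K|p''-\omega(p')|^2+|p'|^{2s}+\kappa|y|^{2s}.$$

This is (5) with $h=p''-\omega(p')$. □

**Theorem 5.1** *Under Assumption 1.1, for almost every $x\in X$,*

$$e_\infty^{sos}(x)\ge e_\infty^{\mathbb R^n}(x)\ge\sigma(x)/2 .$$

*Both inequalities are equalities at almost every point where $k(x)\ge n-1$ or $\sigma(x)\in\{0,k(x)\}$. In particular, they are equalities almost everywhere if $n\le3$.*

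*Proof* The inequalities follow from Theorem 3.1. For the equalities, by Lemma 4.1 it suffices to verify the hypothesis of Proposition 5.1 with $m=\sigma$ at almost every such point. We may assume that $\sigma$ is constant near $x$.

If $\sigma=k$, take the submanifold $\{0\}$. If $\sigma=0$, which includes the case $k=n$, then the Hessians of $\phi_1,\dots,\phi_\ell$ vanish near $0$, and so do the functions themselves.

Let $k=n-1$. We may assume that the rank of the linear part of the pencil is locally constant, i.e., that $\nabla^2\phi_1$ has constant rank $j$. By the Morse lemma with parameters, there are local coordinates $(v,v')\in\mathbb R^j\times\mathbb R^{k-j}$ in which

$$\phi_1=\sum_{i=1}^j\pm v_i^2+b(v').$$

By the constant rank theorem, the critical set of $\phi_1$ is a submanifold of dimension $k-j$. It lies in $\{v=0\}$, so the two coincide near $0$, and $b=0$. Hence $\phi_1$ is a quadratic form in these coordinates. It vanishes on a subspace whose codimension is the larger of its two indices of inertia. By Proposition 2.1, this number is $\sigma$.

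Finally, if $n\le3$, then either $k\ge n-1$ or $k\le1$. In the latter case $\sigma\in\{0,k\}$. □

### 5.2 A gap in dimension four

The restriction on the dimension in the last statement of Theorem 5.1 is sharp. Let

$$\phi_1(p)=3p_1p_2-2p_1^3,\qquad\phi_2(p)=3p_2^2-2p_1^4,$$

$$f(y,z)=\max_{|p|\le1}\{p^\top y-\tfrac12|p|^2-z_1\phi_1(p)-z_2\phi_2(p)\},$$

and let $X$ be a small ball around $0\in\mathbb R^4$. Then $F=f$, $k=2$, and the formula above is the local form of Lemma 2.1 at the origin.

**Proposition 5.2** *For every $x$ near the origin, $\sigma(x)=1$ but $e_\infty^{\mathbb R^4}(x)\ge3/4$.*

*Proof* Fix a small $\theta\in\mathbb R^2$, and let $q_1=p_1-\theta_1$ and $q_2=p_2-\theta_2-2\theta_1q_1$. Modulo affine functions,

$$\phi_1(p)\equiv\phi_1(q),\qquad\phi_2(p)\equiv\phi_2(q)+4\theta_1\phi_1(q).\tag{10}$$

Thus the linear part of the pencil on $R_\theta$ is spanned by the forms $q_1q_2$ and $q_2^2$, and $\sigma=1$.

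Let $c\in\mathcal P_d^{\mathbb R^4}$ touch $F$ on $R_\theta$, and write $g(p)=(F-c)(p,0)$. For small $\zeta$, let $\Psi$ be $\zeta_1\phi_1+\zeta_2\phi_2$ minus its tangent affine function at $\theta$. Translate the point $(p,0)$ by the element of $L_\theta$ with parameter $\zeta$. From (4) and $c\le F$ at the translated point, we obtain

$$g(p)\ge\min_{|p'|\le1}\{\tfrac12|p'-p|^2+\Psi(p')\}\ge\Psi(p)-|\nabla\Psi(p)|^2,$$

where the last step uses $\nabla^2\Psi\succeq-\frac12I$. By (10), $\Psi$ can be $\alpha_1\phi_1(q)+\alpha_2\phi_2(q)$ for any small $\alpha$. We choose $\alpha$ according to the point $q$, with a small fixed $b>0$.

- If $|\phi_2(q)|\ge(q_1^4+q_2^2)/10$, take $\alpha=(0,\pm b)$. Note that $|\nabla\phi_2(q)|^2\le K(q_1^4+q_2^2)$.
- Otherwise $0.78\,q_1^2<|q_2|<q_1^2$. Then $|\phi_1(q)|\ge|q_1|^3/3$ and $|\nabla\phi_1(q)|\le K|q_1|$. Take $\alpha=(\pm b|q_1|,0)$.

In both cases the appropriate sign gives $g\ge\kappa(q_1^4+q_2^2)$.

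For pieces near $c$, the function $g$ is therefore uniformly strongly convex in $q_2$ near $q=0$. Its minimum over $q_2$ depends smoothly on $q_1$ and on the piece. For $c$ itself, this minimum vanishes at $0$ and is at least $\kappa q_1^4$, so its second or fourth derivative at $0$ is nonzero. That derivative stays away from zero for nearby pieces and nearby $q_1$. By divided differences, the $2\varepsilon$-sublevel set of the minimum has length $O(\varepsilon^{1/4})$. Together with (3), this shows that $\{g\le2\varepsilon\}$ locally has area $O(\varepsilon^{3/4})$.

The compactness argument of Lemma 3.2 makes this bound uniform over pieces of degree at most $d$. By (2), error $\varepsilon$ on a ball around $x$ requires these sets to cover a fixed open set of values of $p$. □

## 6 A cubic function over a polytope

We conclude with a family for which the orders of growth can be determined over the whole region and at a fixed degree. Let $n\ge2$, $k=n-1$, and

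$$X=\{(y,z):0\le z\le1,\ |y_i|\le i+z,\ i=1,\dots,k\},\qquad f(y,z)=\frac12\sum_{i=1}^ky_i^2\Big(\frac{1-z}i+\frac z{i+1}\Big).$$

**Theorem 6.1** *For this function and every fixed $d$, both $N_d^{sos}(\varepsilon,X)$ and $N_d^{\mathbb R^n}(\varepsilon,X)$ are $\Theta(\varepsilon^{-(n-1)/2})$. Moreover, $\liminf_{\varepsilon\downarrow0}\varepsilon^{(n-1)/2}N_d^{\mathbb R^n}(\varepsilon,X)$ has a positive lower bound independent of $d$. On the other hand, there is $d_n$ such that $N_d^X(\varepsilon,X)=\Theta(\varepsilon^{-1/2})$ for every fixed $d\ge d_n$.*

*Proof* Let $A(z)=diag(1+z,\dots,k+z)$ and $a_p=p^\top y-\frac12p^\top A(z)p$. For $z>-1$, the function

$$\max_p a_p=\tfrac12y^\top A(z)^{-1}y$$

is convex. It agrees with $f$ for $z\in\{0,1\}$ and lies below $f$ in between. The polytope $X$ is the union of the segments $y=A(z)p$, $0\le z\le1$, with $p\in[-1,1]^k$, and the function is affine on each of them. Hence it equals $F$.

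The focal points of every segment lie at $z=-1,\dots,-k$. They are simple, outside $X$, and all on the same side. By Proposition 2.1, $m_X=1$ and $\sigma=k$. The lower bounds follow from Theorem 3.1 and Proposition 3.1. The affine pieces $a_p$, with $p$ in a grid of $[-1,1]^k$, give the upper bound $O(\varepsilon^{-k/2})$.

It remains to construct pieces that are convex over $X$. The polynomial $Q=\det A$ has simple roots, so $QT_0+Q'S_0=1$ for some polynomials $T_0,S_0$. For any function $V$, the pair $T=T_0+Q'V$, $S=S_0-QV$ satisfies $QT+Q'S=1$ as well. On $[0,1]$, the smooth choice

$$V=\frac1{Q'}\Big(\frac1{Q+(2-z^2)Q'}-T_0\Big)$$

gives $T>0$ and $S/T=2-z^2$. Replace $V$ by a polynomial close to it in $C^2[0,1]$. Then $T$ and $S$ are polynomials, and $\omega=S/T$ is concave on $[0,1]$, with $0<\omega<3$.

Let $\mathbf 1$ be the vector of ones. We have

$$\det(A+\omega\mathbf 1\mathbf 1^\top)=Q+\omega Q'=1/T .$$

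The adjugate of $A+\omega\mathbf 1\mathbf 1^\top$ is affine in $\omega$, with coefficients that are polynomials in $z$. Therefore $(A+\omega\mathbf 1\mathbf 1^\top)^{-1}$ is a polynomial matrix. For $t\in\mathbb R$ and $0\le z\le1$, define

$$c_t(y,z)=\max_p\{a_p(y,z)-\tfrac12\omega(z)(\mathbf 1^\top p-t)^2\}.$$

This is a maximum of functions convex over $X$. With $p^t=(t,0,\dots,0)$ and $\tilde y=y-A(z)p^t$,

$$c_t=a_{p^t}+\tfrac12\tilde y^\top(A+\omega\mathbf 1\mathbf 1^\top)^{-1}\tilde y,$$

so $c_t$ is a polynomial whose degree is bounded independently of $t$. The definition of $c_t$, with the choice $p=A^{-1}y$ for the lower bound, gives

$$F-\tfrac32(\mathbf 1^\top A^{-1}y-t)^2\le c_t\le F\quad\text{over }X.$$

Since $|\mathbf 1^\top A^{-1}y|\le k$ over $X$, a grid of $O(\varepsilon^{-1/2})$ values of $t$ suffices. □

## 7 Conclusions and future work

At almost every point of a semialgebraic envelope, the benefit of polynomial pieces over affine ones is governed by the way neighboring rulings meet. For parallel rulings the local exponent tends to zero as the degree grows. For concurrent rulings no degree improves it. In between, for a compact convexity region, the limiting exponent is half the index $m_\Omega$.

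Sos-convexity, as used in [3], makes the pieces sensitive to focal points that lie outside $X$, and this can raise the exponent from $1/2$ to $(n-1)/2$. In the cases where Theorem 5.1 gives equality, the loss is due entirely to global convexity, and the sum of squares condition costs nothing further in the limiting exponent.

Three questions remain open. The first is the exact exponent of sos-convex pieces when $2\le k\le n-2$ and $0<\sigma<k$, where Proposition 5.2 shows that it can exceed $\sigma/2$. The second is the contribution of the exceptional points of Remark 4.1. The third is the size of the degrees required by Theorems 4.1, 5.1 and 6.1.
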